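# KNOCKOFFS THAT SEE THE RESPONSE: THE SHARP COST OF COLLINEARITY ACROSS HETEROGENEOUS POPULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Knockoff filters for multiple Gaussian graphical models find the neighbors of a node by regressing it on $p$ features in $k$ populations. We determine how much signal such a regression needs when the features are Gaussian with known precision matrices whose eigenvalues, after scaling to unit diagonal, are at most $\Lambda$. Power is studied in linear models with a sufficiently large number $s$ of signals, whose effects are centered, sub-Gaussian and independent across populations. Their strength is measured by an index $I$. In the worst case over designs, every knockoff drawn without the response needs $I\gtrsim\min(\Lambda,p)$, whatever $k$ is. We construct knockoffs that use the response and couple the populations. They control the false discovery rate in finite samples under any response model. When tuned to the effect size, they have high power for every design once $I\gtrsim\log(ep/s)+\min(\Lambda,s)/k$. A large-sample lower bound over all null-exchangeable knockoffs shows that this rate is optimal in the worst case. The gain from $k$ disappears when the effects are the same in all populations.

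*Key words and phrases:* Collinearity, False discovery rate, Heterogeneity, Knockoffs, Minimax power.

## 1. Introduction

Large studies of gene networks often combine several subpopulations, in which one connection may have different strengths and even different signs. To recover such connections with control of the false discovery rate (FDR), Zhou, Pan, Zheng and Tan (2023) proposed the multiple graphical knockoff filter (MGKF). It regresses each node on the others, draws model-X knockoffs (Candès et al., 2018) separately in each population, and pools the populations through a group statistic. Their power theorem assumes bounded eigenvalues. It therefore leaves open what knockoffs can do when the features are collinear, and whether heterogeneity then hurts or helps.

One line of work analyzes the power of knockoffs in a single population; see Liu and Rigollet (2019), Katsevich and Ramdas (2022), Spector and Janson (2022) and Ke et al. (2024). Closest to us, Li and Fithian (2021) showed that fixed-X knockoffs (Barber and Candès, 2015) amount to adding noise to the least squares estimator until its coordinates are independent. A large eigenvalue of its correlation matrix can then destroy all power, a failure they named *whiteout*. Luo et al. (2022) recover power by adding separately calibrated tests to the knockoff selections.

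A second line changes the construction. Dai and Barber (2016) introduced group and multitask knockoffs, and Li et al. (2022) combined knockoffs from several environments. Barber and Candès (2019) screen the features on a pilot sample. Freestone et al. (2026) let a surrogate of the response choose the separation parameters of fixed-X knockoffs. To our knowledge, the best power attainable by any knockoff construction across many populations has not been determined.

We determine it for one nodewise regression with known Gaussian feature distributions. Let $\mu$ be the standardized size of an effect in one population, and put
$$I=\frac{k\mu^4}{1+\mu^2}. \tag{1.1}$$
This is the order of the information that $k$ populations carry about an effect whose signs are unknown. There are three main findings.

First, every knockoff that is conditionally independent of the response needs $I\gtrsim\Lambda\wedge p$ at some design. This includes non-Gaussian knockoffs and knockoffs that differ between, or are coupled across, populations.

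Second, we give exactly valid knockoffs that use the response. For heterogeneous effects in the sense of Condition 2, and with suitable tuning, they have high power at every design when
$$I\gtrsim\log(ep/s)+\frac{\Lambda\wedge s}{k}. \tag{1.2}$$
Thus $k\gtrsim\Lambda\wedge s$ populations remove the cost of collinearity, up to a constant.

Third, no valid knockoff improves on (1.2) uniformly over designs and sample sizes. If the effects are identical across populations, whiteout persists for every valid knockoff. Heterogeneity and access to the response are therefore both needed.

Section 2 describes the setting and the method. Section 3 states the results, Section 4 works through an example, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

**Notations:** Write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min(a,b)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $b_1,\dots,b_k\in\mathbb R^p$, let $b_{jt}$ be the $j$th entry of $b_t$ and $b_{(j)}=(b_{j1},\dots,b_{jk})$. Unsubscripted constants $c,C>0$ are universal unless stated otherwise, and $C_q$ depends only on $q$. They may change from line to line.

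## 2. Knockoffs for multiple populations

### 2.1 Model settings

For $t\in[k]$ we observe a matrix $X^{(t)}\in\mathbb R^{n\times p}$ and a response $y^{(t)}\in\mathbb R^n$. All feature rows are independent, and those of $X^{(t)}$ follow $N(0,\Sigma_t)$. The matrices $\Omega_t=\Sigma_t^{-1}$ are known, and we rescale the features so that each $\Omega_t$ has unit diagonal.

Let $X_j$ stack the $j$th columns of all populations, let $X_{-j}$ collect the other columns, and let $y$ stack the responses. Feature $j$ is *null* if $y\perp X_j\mid X_{-j}$. Let $S$ be the set of non-null features and $s=|S|$. For a selection $\widehat S$,
$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus S|}{\max(|\widehat S|,1)},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat S\cap S|}{s}.$$

FDR control will need no model for $y$. For power we use
$$y^{(t)}=X^{(t)}\beta_t+\sigma_t\xi^{(t)},\qquad \sigma_t>0, \tag{2.1}$$
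with independent standard Gaussian noise. The parameters may be random, independently of the features and the noise. If $y$ is one node of a multiple Gaussian graphical model, then (2.1) holds and $S$ is its neighborhood in the union graph.

### 2.2 Review of the knockoff framework

A *sampler* is a randomized map from $(X,y)$ to an array $\widetilde X$ of the same shape as $X$, together with an optional auxiliary output $U$. *Swapping $j$* means exchanging $X_j$ and $\widetilde X_j$ in all populations.

**Definition 1.** A sampler is *valid* if, for every conditional law of $y$ given $X$ and every null $j$, swapping $j$ preserves the law of $(X,\widetilde X,y,U)$. A valid sampler is *blind* if it does not use $y$.

Model-X knockoffs, including the ideal knockoffs of MGKF, are blind. A *knockoff statistic* is a function $W\in\mathbb R^p$ of $(X,\widetilde X,y,U)$ such that swapping $j$ changes the sign of $W_j$ and nothing else. At level $q\in(0,1)$, the filter selects $\widehat S=\{j:W_j\ge\widehat w\}$, where
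$$\widehat w=\min\Big\{w\in\{|W_j|\}_{j}\setminus\{0\}:\ 1+|\{j:W_j\le-w\}|\le q\,|\{j:W_j\ge w\}|\Big\} \tag{2.2}$$
and $\min\emptyset=\infty$.

For a valid sampler, the signs of the nonzero null statistics are independent fair coins, given all magnitudes and the non-null signs. This implies $\mathrm{FDR}\le q$ (Barber and Candès, 2015; Candès et al., 2018). Blindness plays no part in that implication.

### 2.3 Projected knockoff filter

We reduce the evidence on each feature to one number, and only then whiten in the manner of Li and Fithian (2021). The use of pilot rows follows Barber and Candès (2019).

**Step 1: Choose directions.** Fix some pilot rows in each population. As arbitrary functions of these rows and of the *entire* response $y$, choose a set $A\subset[p]$ and nonzero vectors $u_j=(u_j^{(1)},\dots,u_j^{(k)})\in\mathbb R^{nk}$, $j\in A$, that vanish on the pilot rows.

**Step 2: Whiten and reflect.** Define the positive semidefinite matrix
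$$K_{jl}=\sum_{t}(\Omega_t)_{jl}\langle u_j^{(t)},u_l^{(t)}\rangle,\qquad j,l\in A. \tag{2.3}$$
Let $D=\mathrm{diag}(D_j)$ minimize $\operatorname{tr}D$ subject to $D\succeq K$. Draw $\omega\sim N(0,D-K)$, and for $j\in A$ set
$$T_j=\sum_t\big\langle u_j^{(t)},(X^{(t)}\Omega_t)_j\big\rangle+\omega_j,\qquad \widetilde X_j=X_j-\frac{2T_j}{D_j}u_j. \tag{2.4}$$
For $j\notin A$, set $\widetilde X_j=X_j$.

**Step 3: Select.** Apply (2.2) to any knockoff statistic.

With one population, (2.3) inherits the large eigenvalue of $\Omega_1$ when all directions are proportional to $y$. With many populations, the terms of the sum can cancel. The following choice makes them do so.

**Procedure 1.** Let $n\ge6$, and let $\mu,\tau>0$ be tuning parameters.

1. In each population take three disjoint blocks of $n_0=\lfloor n/3\rfloor$ rows. The first two are the pilot rows. For block $i$, with data $(X^{(t,i)},y^{(t,i)})$, put
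$$\widehat y^{(t,i)}=y^{(t,i)}/\|y^{(t,i)}\|,\qquad Z_t^{[i]}=\Omega_t(X^{(t,i)})^\top\widehat y^{(t,i)}.$$
If $y^{(t,i)}=0$, use a fixed unit vector for $\widehat y^{(t,i)}$.
2. Screen by $A_0=\{j:\|Z^{[1]}_{(j)}\|^2\ge k+k\mu^2/16\}$.
3. Put $M_t=(\mathrm{Id}+\Omega_t/\tau)^{-1}$ and $g_t=M_tZ_t^{[2]}$. Let $A=\{j\in A_0:g_{(j)}\ne0\}$. Let $u_j^{(t)}$ equal $g_{jt}\widehat y^{(t,3)}$ on the third block and zero elsewhere.
4. Run Steps 2 and 3 with $W_j=T_j/\sqrt{D_j}$ on $A$ and $W_j=0$ elsewhere.

This $W$ is a knockoff statistic because $T_j=D_j\langle X_j-\widetilde X_j,u_j\rangle/(2\|u_j\|^2)$, and swaps leave the pilot rows unchanged. The only optimization is one semidefinite program.

## 3. Theoretical properties

We first list the conditions used in the power analysis. In model (2.1), define the standardized effects
$$\eta_t=\frac{\sqrt n\,\beta_t}{(\sigma_t^2+\beta_t^\top\Sigma_t\beta_t)^{1/2}}.$$

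**Condition 1.** $\|\Omega_t\|\le\Lambda$ for all $t$.

**Condition 2.** (Heterogeneous effects) The vectors $\eta_1,\dots,\eta_k$ are independent and supported on $S$. Almost surely, $\|\eta_{(j)}\|^2\ge k\mu^2$ for $j\in S$. For a constant $\kappa\ge1$,
$$\mathbb E\exp\langle w,\eta_t\rangle\le\exp(\kappa\mu^2\|w\|^2/2)\quad\text{for all }w\in\mathbb R^p,\ t\in[k].$$

**Condition 3.** (Collinearity of order $m$ on $H\subset[p]$) For each $t$, some $v_t\in\mathbb R^p$ that equals one on $H$ satisfies $v_t^\top\Sigma_tv_t\le|H|/m$.

Condition 1 restricts nothing, since it always holds with $\Lambda=p$. No lower bound on the eigenvalues of $\Omega_t$ is imposed. Condition 2 holds when the standardized effects have comparable fixed magnitudes and independent random signs. Condition 3 is used only for lower bounds.

### 3.1 FDR control guarantee

**Theorem 1.** *For any choices in Step 1, the sampler (2.4) is valid. Hence $\mathrm{FDR}\le q$ for all $n,p,k$, every conditional law of the response and every knockoff statistic.*

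### 3.2 Power analysis

**Theorem 2.** *For $q,\delta\in(0,1)$ and $\kappa\ge1$, there are constants $C_1,C_2$, depending only on $(q,\delta,\kappa)$, with the following property. Assume model (2.1), Conditions 1 and 2, $n\ge6$ and $s\ge8/q$. If*
$$I\ge C_2\Big\{\log(ep/s)+\frac{\Lambda\wedge s}{k}\Big\},$$
*then Procedure 1, run with the $\mu$ of Condition 2 and $\tau=C_1(1+\mu^2)$, has power at least $1-\delta$.*

Write $\Psi$ for the expression in braces. In terms of the total signal $k\mu^2$, the requirement is $k\mu^2\gtrsim\sqrt{k\Psi}+\Psi$. When $k\gg\Psi$, the effects may be too weak to detect in any single population.

### 3.3 Limits of all knockoffs

Throughout this subsection $\sigma_t=1$ and $a=\sqrt2\,\mu$, and the $\varepsilon$'s are independent fair signs.

**Theorem 3.** (Blind knockoffs) *Assume Condition 3 with $|H|\ge s$. Suppose that $(\Sigma_t)_{jj}\le V$ for $j\in H$ and that $n\ge\log(Vm)$. Let $S$ be a uniformly random $s$-subset of $H$, and let $\beta_{jt}=a\varepsilon_{jt}/\sqrt n$ on $S$.*

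*(a) Every blind sampler and every knockoff statistic satisfy*
$$\mathrm{Power}\le C_q\big\{s^{-1}+(VI/m)^{1/2}\big\}.$$

*(b) Let $H=S$. If the blind sampler and the statistic may also depend on $\beta$ and on an independent sample, then*
$$\mathrm{Power}\le C_q\big\{s^{-1}+(k\mu^2/m)^{1/2}\big\}.$$

By part (b), no tuning on separate data explains the gain in Theorem 2. The knockoff of a row has to depend on the responses of the rows being tested.

The next theorem covers every valid sampler. For $h\le p$ and $0\le\rho\le1/2$, the *$(h,\rho)$ design* has $\Omega_t=(1-\rho)\mathrm{Id}+\rho\mathbf 1\mathbf 1^\top$ on the first $h$ coordinates and the identity on the others, for every $t$. It satisfies $\|\Omega_t\|=1+(h-1)\rho$ and $\Sigma_t\preceq2\,\mathrm{Id}$.

**Theorem 4.** (Valid knockoffs) *Below, the supremum is over all valid samplers and knockoff statistics, and all parameters other than $n$ are fixed.*

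*(a) Take the $(h,\rho)$ design and $S=[s]$, with $s\le h$ even. Put $m=s\{1+(h-1)\rho\}/h$ and $\beta_{2i-1,t}=-\beta_{2i,t}=a\varepsilon_{it}/\sqrt n$ for $i\le s/2$. Then*
$$\limsup_{n\to\infty}\ \sup\ \mathrm{Power}\le C_q\Big\{s^{-1}+\Big(\frac{I}{1+m/k}\Big)^{1/3}\Big\}.$$

*(b) Take any design satisfying Condition 3 with $H=S$. Let $\beta_t=b_t/\sqrt n$, where the deterministic matrix $(b_{jt})$ has rank $r$ and $\|b_{(j)}\|^2\le\theta$ for all $j$. Then*
$$\limsup_{n\to\infty}\ \sup\ \mathrm{Power}\le C_q\big\{s^{-1}+(\theta r/m)^{1/2}\big\}.$$

If $k=1$, or if all populations have the same effects, then $r=1$. Part (b) then shows that whiteout cannot be avoided by any knockoff, even one that sees the response.

To combine the results, fix $(p,s,k,\Lambda,\mu)$. Say that a class of samplers *succeeds* if, for every $n\ge6$ and every design satisfying Condition 1, some sampler in the class and some statistic have power at least $1-\delta$ under all models (2.1) that satisfy Condition 2 with $|S|=s$.

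**Theorem 5.** (Sharp rate) *Fix $q,\delta>0$ with $q+\delta<1$, and fix $\kappa\ge4$. There are positive constants $c,C,s_0$, depending only on these, such that the following hold for all $k\ge1$, $\Lambda\ge1$ and even $s$ with $s_0\le s\le p$.*

*(a) Valid samplers succeed if $I\ge C\{\log(ep/s)+(\Lambda\wedge s)/k\}$, and they fail if $I\le c\{\log(ep/s)+(\Lambda\wedge s)/k\}$.*

*(b) Blind samplers fail if $I\le c\{\log(ep/s)+\Lambda\wedge p\}$.*

## 4. An example

Consider the $(p,1/2)$ design. Its pairwise correlations are only $-1/p$, but the sum of all features has variance below two, as in nearly compositional data. Condition 3 holds on every $H$ with $m=|H|/2$, by taking $v_t=\mathbf 1$.

Let $k=s$ be large, with $\log(ep/s)\le s$, and let $n$ be large. Table 1 lists the total signal $\theta=k\mu^2$ for high power.

**Table 1.** Signal requirements, up to constants.

| Knockoffs | Effects across populations | Signal | Source |
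|---|---|---|---|
| Any blind sampler | Random signs | $\theta\gtrsim p$ is necessary | Theorem 3(a) |
| Blind, with $\beta$ known | Random signs | $\theta\gtrsim s$ is necessary | Theorem 3(b) |
| Any valid sampler | Identical | $\theta\gtrsim s$ is necessary | Theorem 4(b) |
| Procedure 1 | Random signs | $\theta\gtrsim\sqrt{s\log(ep/s)}$ suffices | Theorem 2 |

## 5. Discussion

Conditional independence from the response is usually treated as part of the definition of a knockoff. Our results show that it can be costly: in the worst case it prevents heterogeneous populations from dividing the cost of collinearity by $k$.

The graph threshold of Li and Maathuis (2021), which MGKF adopts, uses only the null sign symmetry within each nodewise regression. By Theorem 1, projected knockoffs can therefore replace the ideal knockoffs of MGKF without losing graph-wise FDR control. Our power theorems, however, concern one regression with threshold (2.2).

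Three further limits should be kept in mind. The precision matrices are known, and we have not treated estimated ones. Theorem 2 tunes the procedure to $\mu$, although validity holds for any tuning. Finally, Theorems 3 and 4 constrain knockoff filters only, and do not apply to methods such as that of Luo et al. (2022).

## Supplementary Materials

### S1. Proof of Theorem 1

Let $j$ be null. Condition on $y$, $X_{-j}$ and the pilot rows. This fixes $A$, the directions, $K$ and $D$. If $j\notin A$, swapping $j$ changes nothing, so assume $j\in A$.

Write $E_l^{(t)}=(X^{(t)}\Omega_t)_l$. Since $j$ is null and $(\Omega_t)_{jj}=1$, the non-pilot entries of $E_j$ are conditionally independent $N(0,1)$. Up to conditionally constant terms,
$$X_j=E_j,\qquad E_l^{(t)}=(\Omega_t)_{jl}E_j^{(t)}.$$
Thus $(X_j,T)$ is conditionally Gaussian, with $\mathbb ET_j=0$ and
$$\mathrm{Cov}(T_j,T_l)=K_{jl}+(D-K)_{jl}=D_j1\{l=j\},\qquad \mathrm{Cov}(X_j,T_j)=u_j.$$
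It follows that $T_j$ is independent of $(T_{-j},\bar X_j)$, where $\bar X_j=X_j-T_ju_j/D_j$.

Now $(X_j,\widetilde X_j)=(\bar X_j+T_ju_j/D_j,\ \bar X_j-T_ju_j/D_j)$, while $\widetilde X_{-j}$ is determined by $T_{-j}$. Swapping $j$ therefore amounts to replacing $T_j$ by $-T_j$, which preserves the conditional law. ∎

### S2. Proof of Theorem 2

**Lemma S1.** *Given the parameters, the vectors $Z_t^{[i]}$ are independent. Each has the form $\alpha\eta_t+e$ for a deterministic $\alpha\in[1/3,1]$, where*
$$\mathbb E(e^{\langle w,e\rangle}\mid\eta)\le e^{w^\top\Omega_tw/2},\qquad \mathbb E\{(Z^{[i]}_{jt})^2\mid\eta\}\ge1+\eta_{jt}^2/8.$$
*The null coordinates of $Z_t^{[1]}$ follow $N(0,(\Omega_t)_{S^cS^c})$, independently over $t$ and independently of $\eta$ and the other blocks.*

*Proof.* Drop the indices. The scores do not depend on the scale of $y$, so we may assume that the response has variance one and $\beta=\eta/\sqrt n$. Then $X=y(\Sigma\beta)^\top+\Xi$, where $\Xi$ is independent of $y$ and has rows $N(0,\Sigma-\Sigma\beta\beta^\top\Sigma)$. Hence
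$$Z=\|y\|\beta+G,\qquad G\sim N(0,\Omega-\beta\beta^\top)\ \text{independent of }\|y\|.$$

Put $\alpha=\mathbb E\|y\|/\sqrt n$. We have $n_0\ge(\mathbb E\|y\|)^2\ge n_0-1\ge n/8$, so $\alpha\in[1/3,1]$. Gaussian concentration gives $\mathbb Ee^{z(\|y\|-\mathbb E\|y\|)}\le e^{z^2/2}$. Taking $z=\langle w,\beta\rangle$ proves the first bound. The second follows from $\mathbb EZ_j^2=1+(n_0-1)\beta_j^2$.

The columns $(X\Omega)_{S^c}$ are independent of $X_S$, of the noise and of the parameters. Projecting them on the unit vector $\widehat y$ proves the last claim. ∎

Take $C_1\ge\kappa$, so that $\tau\ge\kappa\mu^2$. For $j\in S$ we repeatedly use
$$(k+\|\eta_{(j)}\|^2)/\|\eta_{(j)}\|^4\le1/I. \tag{S.1}$$

*Screening.* For null $j$, $\|Z_{(j)}^{[1]}\|^2$ is $\chi_k^2$, so $\mathbb P(j\in A_0)\le e^{-cI}$. The event $\mathcal A=\{|A_0\setminus S|\le qs/8\}$ therefore satisfies
$$\mathbb P(\mathcal A^c)\le8pe^{-cI}/(qs). \tag{S.2}$$
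For $j\in S$, Lemma S1 shows that, given $\eta$, $\|Z^{[1]}_{(j)}\|^2-k$ has mean at least $\|\eta_{(j)}\|^2/8$ and variance at most $C(k+\|\eta_{(j)}\|^2)$. Chebyshev's inequality and (S.1) give $\mathbb P(j\notin A_0)\le C/I$.

*Signal.* For $j\in S$, let $T_j^0=\sum_tg_{jt}Z_{jt}^{[3]}$, so that $T_j=T_j^0+\omega_j$ when $j\in A$. Put $f_t=(\mathrm{Id}-M_t)\eta_t$. Since $(\mathrm{Id}-M_t)^2\preceq\Omega_t/\tau$, Condition 2 gives $\mathbb Ef_{jt}^2\le\kappa\mu^2/\tau$. Thus $\|f_{(j)}\|^2\le k\mu^2/4$ with probability at least $1-4\kappa/\tau$. On that event,
$$\mathbb E(T_j^0\mid\eta)=\alpha^2\langle\eta_{(j)},\eta_{(j)}-f_{(j)}\rangle\ge\|\eta_{(j)}\|^2/18.$$
Given $\eta$, the factors $g_{jt}$ and $Z_{jt}^{[3]}$ are independent. Each has variance at most one, because $M_t\Omega_tM_t\preceq\Omega_t$. On the same event, $\mathrm{Var}(T_j^0\mid\eta)\le C(k+\|\eta_{(j)}\|^2)$. Therefore
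$$\mathbb P(T_j^0<k\mu^2/36)\le4\kappa/\tau+C/I. \tag{S.3}$$

*Cost of whitening.* We have $M_t\preceq\mathrm{Id}$ and $M_t\Omega_tM_t\preceq(\tau/4)\mathrm{Id}$. By Lemma S1 and Condition 2, the $g_t$ are independent and $\mathbb Ee^{\langle w,g_t\rangle}\le e^{\tau\|w\|^2}$. Let $Q\succeq0$ and $\lambda>0$ satisfy $8\lambda\tau\|Q\|\le1$. With an independent standard Gaussian vector $G$,
$$\mathbb Ee^{\lambda g_t^\top Qg_t}=\mathbb Ee^{\sqrt{2\lambda}\langle Q^{1/2}G,g_t\rangle}\le\det(\mathrm{Id}-4\lambda\tau Q)^{-1/2}\le e^{4\lambda\tau\operatorname{tr}Q}. \tag{S.4}$$

Let $B=S\cup A_0$. This set depends only on the null coordinates of the first block. It is therefore independent of $(g_t)$, and we condition on it. Extend $K$ to $B$ by $K_{jl}=\sum_t(\Omega_t)_{jl}g_{jt}g_{lt}$.

For $w\in\{\pm1\}^B$, we have $w^\top Kw=\sum_tg_t^\top Q_tg_t$, where $Q_t=\mathrm{diag}(w)(\Omega_t)_{BB}\mathrm{diag}(w)$, padded with zeros. Each $Q_t$ has trace $|B|$ and norm at most $\Lambda_B=\Lambda\wedge|B|$. Apply (S.4) with $\lambda=1/(8\tau\Lambda_B)$, sum over $w$, and use Jensen's inequality:
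$$\mathbb E\big(\max_ww^\top Kw\mid B\big)\le4\tau k|B|+8\tau\Lambda_B|B|\log2.$$

For a positive semidefinite matrix $K$, the maximum of $\operatorname{tr}(KY)$ over correlation matrices $Y$ is at most $\pi/2$ times the maximum of $w^\top Kw$ over sign vectors (Nesterov, 1998). By semidefinite duality, the first maximum, computed on $A$, equals $\operatorname{tr}D$. By convexity, the second can only increase when $A$ is enlarged to $B$. Since $\mathcal A$ is determined by $B$ and implies $|B|\le2s$,
$$\mathbb E(1_{\mathcal A}\operatorname{tr}D)\le C\tau s(k+\Lambda\wedge s). \tag{S.5}$$

*Selection.* Given the data, $\omega_j$ is centered with variance at most $D_j$. Hence $\omega_j\le-k\mu^2/36$ has conditional probability at most $CD_j/(k^2\mu^4)$. Let $N=|\{j\in S:W_j\le0\}|$. The screening bound, (S.3) and (S.5) give
$$\frac{\mathbb E(N1_{\mathcal A})}{s}\le\epsilon:=\frac{4\kappa}{C_1}+\frac CI+CC_1\frac{1+(\Lambda\wedge s)/k}{I}.$$

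On $\mathcal A\cap\{N\le qs/8\}$, at most $qs/4$ statistics are negative and at least $7s/8$ are positive. Since $1\le qs/8$, the smallest threshold in (2.2) is feasible, and every positive statistic is selected. Thus
$$1-\mathrm{Power}\le\mathbb P(\mathcal A^c)+(1+8/q)\epsilon.$$
By (S.2), choosing first $C_1$ and then $C_2$ large makes this at most $\delta$. ∎

### S3. Three lemmas for the lower bounds

Let $\Delta_j$ be the total variation distance between the law of $(X,\widetilde X,y,U)$ and its image under swapping $j$.

**Lemma S2.** *Under any law, the filter (2.2) satisfies $\mathbb E|\widehat S|\le C_q(1+\sum_j\Delta_j)$.*

*Proof.* Condition on $|W|$. List the nonzero statistics by decreasing magnitude, breaking ties by index. Let $\epsilon_1,\epsilon_2,\dots$ be their signs, and let $\pi_i=\mathbb E(\epsilon_i\mid|W|,\epsilon_1,\dots,\epsilon_{i-1})$. By Jensen's inequality,
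$$\mathbb E\sum_i|\pi_i|\le\sum_j\mathbb E\big|\mathbb E(\operatorname{sign}W_j\mid|W_j|,W_{-j})\big|\le\sum_j\Delta_j.$$

Put $\nu=(1-q)/(1+q)$ and $R_l=\sum_{i\le l}(\epsilon_i-\pi_i)$. By Hoeffding's lemma, $\exp(\nu R_l-\nu^2l/2)$ is a supermartingale. The maximal inequality then gives $\mathbb E\max_{l\ge0}(R_l-\nu l/2)\le1/\nu$.

If $N$ statistics have magnitude at least $\widehat w$, then (2.2) implies $\sum_{i\le N}\epsilon_i\ge\nu N$. Hence
$$\nu N/2\le\sum_i|\pi_i|+\max_l(R_l-\nu l/2).$$
Take expectations and use $|\widehat S|\le N$. ∎

Let $P_0$ be the law under which $y$ is standard Gaussian and independent of $X$. Put
$$x_t=(X^{(t)})^\top y^{(t)}/\|y^{(t)}\|,$$
define $\widetilde x_t$ likewise from $\widetilde X$, and set $d_j=x_{(j)}-\widetilde x_{(j)}\in\mathbb R^k$. Under $P_0$, the $x_t$ are independent $N(0,\Sigma_t)$. Every feature is null under $P_0$, so all swaps preserve $P_0$ for any valid sampler.

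**Lemma S3.** *Let $\sigma_t=1$ and $\beta_t=b_t/\sqrt n$, where $b$ has a fixed law with finite support. Put*
$$L(x)=\mathbb E_b\exp\sum_t\big\{\langle b_t,x_t\rangle-b_t^\top\Sigma_tb_t/2\big\}.$$
*As $n\to\infty$, the total variation distance between the law of the data and $L(x)\cdot P_0$ tends to zero. This remains true, uniformly, after any randomized map of the data.*

*Proof.* The exact likelihood ratio is
$$L_n=\mathbb E_b\exp\sum_t\big\{n^{-1/2}\|y^{(t)}\|\langle b_t,x_t\rangle-\|X^{(t)}b_t\|^2/(2n)\big\}.$$
The law of large numbers gives $L_n-L\to0$ in $P_0$-probability. Both have mean one, and the law of $L$ does not depend on $n$. Thus $\mathbb E_0|L_n-L|=2\mathbb E_0(L-L_n)_+\to0$. Randomized maps do not increase total variation. ∎

The last lemma says that knockoffs cannot move far without moving a linear combination that has small variance. For $F\subset[p]$, let $x^F$ denote $x$ after swapping all $j\in F$.

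**Lemma S4.** *Take a valid sampler and a probability law $P=L(x)\cdot P_0$ with $L>0$. Let $J\subset S$ with $|J|\ge s/2$, and let $\Pi$ be an orthogonal projection of rank $r$ on $\mathbb R^k$. Assume the following.*

*(i) For all $F\subset J$, $L(x^F)/L(x)=\exp(-\sum_{j\in F}\ell_j)$, where $\ell_j\le\gamma_j\|\Pi d_j\|$ for random variables $\gamma_j\ge0$.*

*(ii) For some vectors $v_t$ equal to one on $S$, the vector $(v_t^\top x_t)_{t\le k}$ is Gaussian under $P$, with covariance at most $(s/m)\mathrm{Id}$.*

*Then, under $P$ and for every $\gamma>0$,*
$$\frac1{|J|}\sum_{j\in J}\Delta_j\le\frac1{|J|}\sum_{j\in J}P(\gamma_j>\gamma)+10\gamma\sqrt{r/m}.$$

*Proof.* We may assume $10\gamma\le\sqrt{m/r}$, since otherwise the bound exceeds one. Let $\Phi(x)$ be the vector in (ii) minus its mean under $P$, and fix $\zeta\in\mathbb R^k$. Swap invariance of $P_0$ gives, for each $F\subset J$,
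$$\mathbb E_P\Big[e^{\langle\zeta,\Phi(x^F)\rangle}\frac{L(x^F)}{L(x)}\Big]=\mathbb E_Pe^{\langle\zeta,\Phi(x)\rangle}\le e^{s\|\zeta\|^2/(2m)}.$$
We have $\Phi(x^F)=\Phi(x)-\sum_{j\in F}d_j$. Averaging over all $F\subset J$ yields
$$\mathbb E_P\Big[e^{\langle\zeta,\Phi(x)\rangle}\prod_{j\in J}\frac{1+e^{-\langle\zeta,d_j\rangle-\ell_j}}2\Big]\le e^{s\|\zeta\|^2/(2m)}.$$
Apply Jensen's inequality and $\log(1+e^z)\ge z_+$:
$$\frac1{|J|}\sum_{j\in J}\mathbb E_P\big(-\langle\zeta,d_j\rangle-\ell_j\big)_+\le\log2+\|\zeta\|^2/m.$$

Now average over $\zeta\sim N(0,(m/r)\Pi)$. The right side has mean below two. On the event $\gamma_j\le\gamma$,
$$\mathbb E_\zeta\big(-\langle\zeta,d_j\rangle-\ell_j\big)_+\ge\Big(\sqrt{\frac{m}{2\pi r}}-\gamma\Big)\|\Pi d_j\|\ge\frac14\sqrt{\frac mr}\,\|\Pi d_j\|.$$
Hence the average over $J$ of $\mathbb E_P[\|\Pi d_j\|1\{\gamma_j\le\gamma\}]$ is at most $8\sqrt{r/m}$. Finally,
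$$\Delta_j=\mathbb E_P(1-e^{-\ell_j})_+\le P(\gamma_j>\gamma)+\gamma\,\mathbb E_P[\|\Pi d_j\|1\{\gamma_j\le\gamma\}].\qquad∎$$

Below, $\mathcal N_w=\frac12N(w,\mathrm{Id})+\frac12N(-w,\mathrm{Id})$. We use
$$\mathrm{KL}(\mathcal N_w\,\|\,\mathcal N_0)\le\tfrac12(\|w\|^2\wedge\|w\|^4),\qquad k(a^2\wedge a^4)\le8I. \tag{S.6}$$
The first inequality follows from convexity and from $\mathrm{KL}\le\log(1+\chi^2)=\log\cosh\|w\|^2$.

### S4. Proof of Theorem 3

Let $\phi_{jt}=X_j^{(t)}-\widetilde X_j^{(t)}$. For a blind sampler, every swap preserves the law of $(X,\widetilde X,U)$. Swapping $j$ shows that $\mathbb E\langle\phi_{jt},\phi_{lt}\rangle=0$ for $l\ne j$. Swapping all features shows that $\widetilde X$ has the law of $X$. Hence
$$\sum_{j\in H}\mathbb E\|\phi_{jt}\|^2\le\mathbb E\|(X^{(t)}-\widetilde X^{(t)})v_t\|^2\le4n|H|/m. \tag{S.7}$$
This is the familiar second-moment constraint on knockoffs (Candès et al., 2018).

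*(a)* In a unit direction $e$, the score of the family $\mathcal N_w$ at a point $z$ is $\langle e,z\rangle\tanh\langle w,z\rangle-\langle e,w\rangle$. Its variance is at most one, by convexity of Fisher information. If $\|w\|\le1$, it is also at most $\mathbb E\langle e,z\rangle^2\langle w,z\rangle^2\le10\|w\|^2$. Integrating along a segment bounds the squared Hellinger distance:
$$\int\big(\sqrt{d\mathcal N_w}-\sqrt{d\mathcal N_{w'}}\big)^2\le\tfrac14\|w-w'\|^2\min\{1,10\max(\|w\|^2,\|w'\|^2)\}.$$

Fix $S$ and $j\in S$. Condition on $(X,\widetilde X,U)$ and on the effects of all other features, and subtract their contribution from $y^{(t)}$. The remainders are independent over $t$, with laws $\mathcal N_w$ for $w=aX_j^{(t)}/\sqrt n$. After swapping $j$, the same holds with $\widetilde X_j^{(t)}$.

Squared Hellinger distance is subadditive over products and dominates squared total variation. With $Q_{jt}=\max(\|X_j^{(t)}\|^2,\|\widetilde X_j^{(t)}\|^2)/n$, we obtain
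$$\Delta_j^2\le\frac{a^2}{4n}\sum_t\mathbb E\big[\|\phi_{jt}\|^2\min(1,10a^2Q_{jt})\big].$$

Split the expectation at $Q_{jt}=8V$, noting that $V\ge1$. We have $\|\phi_{jt}\|^2\le4nQ_{jt}$. Since $\mathbb P(\chi_n^2>8n)\le e^{-2n}$, the Cauchy–Schwarz inequality gives $\mathbb E[Q_{jt}^21\{Q_{jt}>8V\}]\le CV^2e^{-n}$. Therefore
$$\Delta_j^2\le CV(a^2\wedge a^4)\sum_t\big\{\mathbb E\|\phi_{jt}\|^2/n+Ve^{-n}\big\}.$$
The right side does not depend on $S$. By (S.6), (S.7) and $n\ge\log(Vm)$, its average over $H$ is at most $CVI/m$. Null features have $\Delta_j=0$. Apply Lemma S2 for each $S$, average over $S$, and use the Cauchy–Schwarz inequality.

*(b)* Condition on $\beta$ and on the independent sample, so that (S.7) still holds. Pinsker's inequality gives $\Delta_j^2\le\sum_ta^2\mathbb E\|\phi_{jt}\|^2/(4n)$. The average over $S=H$ is at most $ka^2/m$, and Lemma S2 finishes the proof. ∎

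### S5. Proof of Theorem 4

By Lemma S3, it suffices to bound the power under $P=L(x)\cdot P_0$. Since $L$ involves only the coordinates in $S$, we have $\Delta_j=0$ for $j\notin S$. By Lemma S2, it remains to bound $\bar\Delta=s^{-1}\sum_{j\in S}\Delta_j$.

*(a)* Put $z_{it}=x_{2i-1,t}-x_{2i,t}$, and let $v$ be the indicator vector of $[h]$. The contrasts defining the $z_{it}$, together with $v$, are orthogonal eigenvectors of $\Sigma_t$. Under $P_0$, therefore, all the variables $z_{it}$ and $v^\top x_t$ are independent. Their variances are $\varsigma=2/(1-\rho)\in[2,4]$ and $s/m$, respectively. Moreover,
$$L(x)=\prod_{i,t}\cosh(az_{it})\,e^{-a^2\varsigma/2}.$$
Thus assumption (ii) of Lemma S4 holds. Under $P$, each $z_{it}$ is an equal mixture of $N(\pm a\varsigma,\varsigma)$.

Let $J$ consist of the odd indices in $S$. Their swaps affect different factors of $L$. For $j=2i-1$, convexity of $\log\cosh$ gives
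$$\ell_j=\sum_t\big\{\log\cosh(az_{it})-\log\cosh(az_{it}-ad_{jt})\big\}\le\gamma_j\|d_j\|,$$
where $\gamma_j^2=a^2\sum_t\tanh^2(az_{it})$. Also,
$$\mathbb E_P\gamma_j^2\le ka^2\min\{1,a^2(4+16a^2)\}\le CI.$$
The even indices are treated in the same way. Lemma S4 with $\Pi=\mathrm{Id}$ gives $\bar\Delta\le CI/\gamma^2+10\gamma\sqrt{k/m}$. Choosing $\gamma^3=I\sqrt{m/k}$ yields $\bar\Delta\le C(Ik/m)^{1/3}$.

For a second bound, delete from $L$ the factors of the pair containing $j$. The resulting law $P'$ is invariant under swapping $j$. By Pinsker's inequality and (S.6), $\Delta_j\le2\,\mathrm{TV}(P,P')\le C\sqrt I$. Since $\Delta_j\le1$, this gives $\bar\Delta\le CI^{1/3}$.

Use the first bound when $m\ge k$ and the second otherwise.

*(b)* Here $L(x)\propto\exp\sum_j\langle b_{(j)},x_{(j)}\rangle$, so $\ell_j=\langle b_{(j)},d_j\rangle$. Under $P$, the $x_t$ are independent $N(\Sigma_tb_t,\Sigma_t)$. Let $\Pi$ project on the span of the $b_{(j)}$. Lemma S4, with $J=S$ and $\gamma_j=\gamma=\sqrt\theta$, gives $\bar\Delta\le10\sqrt{\theta r/m}$. ∎

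### S6. Proof of Theorem 5

Constants in this proof may depend on $(q,\delta,\kappa)$. Sufficiency in (a) follows from Theorems 1 and 2.

*The lower-bound models satisfy Condition 2.* Suppose $\Sigma_t\preceq2\,\mathrm{Id}$ and $n\ge4s\mu^2$. For the independent signs of Theorem 3 and the paired signs of Theorem 4(a), the response variance lies in $[1,2]$. Hence $|\eta_{jt}|\ge\mu$ on $S$. Since $\eta_t$ is symmetric,
$$\mathbb Ee^{\langle w,\eta_t\rangle}=\mathbb E\cosh\langle w,\eta_t\rangle\le\mathbb E\cosh\langle w,\sqrt n\beta_t\rangle\le e^{a^2\|w\|^2}.$$
Thus Condition 2 holds with $\kappa=4$.

*The collinearity terms.* Take the $(s,\rho)$ design whose largest precision eigenvalue is $m=\Lambda\wedge\{(s+1)/2\}$. If $s_0$ is large, Theorem 4(a) shows that success of valid samplers forces
$$I\ge c\{1+(\Lambda\wedge s)/k\}. \tag{S.8}$$
Next take the $(p,\rho)$ design whose largest precision eigenvalue is $m=\Lambda\wedge\{(p+1)/2\}$. Theorem 3(a), with $H=[p]$ and $V=2$, shows that success of blind samplers forces
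$$I\ge c(\Lambda\wedge p). \tag{S.9}$$

*The logarithmic term.* Take $\Omega_t=\mathrm{Id}$, independent signs and a uniformly random $S$. Put $\alpha=(1-q-\delta)/2$, and suppose $s\le\alpha p$. Let $\mathcal G$ be the event that $|\widehat S\cap S|\ge\alpha s$ and $|\widehat S|\le s/\alpha$.

The event $\mathcal G$ occurs whenever the false discovery proportion and the proportion of missed signals are both at most $1-\alpha$. For a successful filter, Markov's inequality gives
$$\mathbb P(\mathcal G)\ge1-\frac{q+\delta}{1-\alpha}\ge\alpha.$$
For large $n$, the probability is at least $\alpha/2$ under the limiting laws $P_S$ of Lemma S3.

If instead the data follow $P_0$ independently of $S$, a union bound gives $\mathbb P(\mathcal G)\le2^s\{s/(\alpha p)\}^{\alpha s}$. By (S.6), $\mathrm{KL}(P_S\|P_0)\le CsI$. The data processing inequality therefore yields
$$\frac\alpha2\Big\{\alpha s\log\frac{\alpha p}{s}-s\log2\Big\}-\log2\le CsI.$$
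Hence $I\ge c\log(p/s)-C$. After enlarging $C$, this also holds when $s>\alpha p$. Together with $I\ge c$ from (S.8), it gives $I\ge c\log(ep/s)$.

Combining this bound with (S.8) proves (a). Blind samplers are valid, so combining it with (S.9) proves (b). ∎
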